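# A SHORT CONVERGENCE PROOF FOR THE TRUST REGION SPECTRAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Apkarian, Noll, and Prot for their spectral bundle method. The theorem concerns a maximum eigenvalue function $f=\lambda_1\circ F$ with $F$ of class $C^2$ and compact initial level set, and asserts that every accumulation point of the serious iterates is critical. The proof bounds the proximity parameter once for the whole run and then follows a single number, the predicted decrease. One further argument gives the same conclusion for $F$ of class $C^1$, with no hypothesis on level sets. Under compactness and uniform approximation hypotheses, the proof also carries over to infinite maxima of eigenvalue functions.

**Key words.** eigenvalue optimization, spectral bundle, proximity control, global convergence

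**AMS subject classifications.** 90C26, 90C22, 49J52

## 1. Introduction

Largest eigenvalues are minimized in structural design, in relaxations of combinatorial problems, and in feedback control. When the matrix depends affinely on the decision variables, the problem is convex, and its numerical treatment goes back to Cullum, Donath, and Wolfe [6] and Overton [16]. Helmberg and Rendl [9] made large instances tractable with their spectral bundle method, which uses Kiwiel's aggregation technique [10].

Controller synthesis leads to matrices that depend nonlinearly on the variables. For this case Apkarian, Noll, and Prot [1] added a second test to the bundle method, which decides when the proximity parameter is doubled. Their main result [1, Theorem 6] says that, for $C^2$ data and a compact initial level set, all accumulation points of the serious iterates are critical. The mechanism was later extended to much wider classes of functions by Noll, Prot, and Rondepierre [14], Noll [13], and Dao, Gwinner, Noll, and Ovcharova [7], and to explicit trust regions in [2]. Other bundle methods for composite functions are due to Sagastizábal [17] and to de Oliveira and Royset [15].

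Our purpose is to prove the theorem of [1], for the unchanged algorithm, by a much shorter argument. The original proof allows the proximity parameter to be unbounded and has to deal with this twice, once in each loop. We observe that the doubling rule itself keeps the parameter bounded over the entire run. It then suffices to show that the decrease predicted by the model tends to zero. Along serious steps this is immediate, and along null steps it follows from a linear recursion.

The individual estimates have antecedents. The inequality behind Lemma 1 occurs in the proof of [1, Lemma 4], where it is used only asymptotically. That backtracking ceases once the parameter dominates the curvature is a familiar principle in composite optimization; see Lewis and Wright [11] and also [17]. The comparison in Lemma 2 underlies the proximal gap of Díaz and Grimmer [8]. The two estimates in Lemma 3 are forms of the classical null step estimates of convex bundling; see Correa and Lemaréchal [5], and also [9, 12]. Our contribution is an arrangement of these ideas in which nothing else is needed.

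Sections 2 and 3 recall the models and the algorithm. The proof occupies sections 4–6. The last two sections contain supplements on which it does not depend. Section 7 treats $C^1$ data without compactness. Section 8 treats infinite maxima with $C^2$ data, assuming a compact level set and uniformly convergent discretizations.

**Notation.** We write $\mathbb S^m$ for the symmetric $m\times m$ matrices, with scalar product $X\bullet Y=\operatorname{Tr}(XY)$. Norms are Euclidean for vectors and matrices, and operator norms for derivatives. Adjoints are marked by $\star$. The Clarke subdifferential and directional derivative [3] are $\partial f$ and $f^\circ$. A point $x$ is *critical* if $0\in\partial f(x)$, that is, if $f^\circ(x;h)\ge0$ for all $h$.

## 2. The local models

Let $f=\lambda_1\circ F$, where $F:\mathbb R^n\to\mathbb S^m$ is at least of class $C^1$. We have
$$\lambda_1(X)=\max_{G\in\mathcal G}G\bullet X,\qquad \mathcal G=\{G\in\mathbb S^m: G\succeq0,\ \operatorname{Tr}G=1\},$$
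and $\|G\|\le1$ on $\mathcal G$. In particular, $\lambda_1$ is 1-Lipschitz.

Given a center $x$, each $G\in\mathcal G$ defines a *plane*
$$a_G(y)=G\bullet[F(x)+F'(x)(y-x)].$$
Its gradient $F'(x)^\star G$ has norm at most $\|F'(x)\|$. The two models of [1] are
$$\phi(y;x)=\max_{G\in\mathcal G}a_G(y),\qquad \phi_k(y;x)=\max_{G\in\mathcal G_k}a_G(y),$$
where $\mathcal G_k\subset\mathcal G$ is nonempty, compact, and convex. Thus $\phi_k\le\phi$, the function $\phi$ is jointly continuous, and $\phi(x;x)=f(x)$. The Lipschitz property of $\lambda_1$ gives
$$|f(y)-\phi(y;x)|\le\|F(y)-F(x)-F'(x)(y-x)\|. \tag{1}$$

We will recognize critical points through the implication
$$\phi(y;x)\ge f(x)-o(\|y-x\|)\ \text{ as } y\to x\quad\Longrightarrow\quad 0\in\partial f(x). \tag{2}$$
Indeed, by (1) the premise gives $f(y)\ge f(x)-o(\|y-x\|)$, so that $f^\circ(x;h)\ge\limsup_{t\downarrow0}\,(f(x+th)-f(x))/t\ge0$ for every $h$.

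## 3. Proximity control and aggregation

The trial point $y^{k+1}$ is the solution of the *tangent program*
$$\min_{y\in\mathbb R^n}\ \phi_k(y;x)+\frac{\tau_k}{2}\|y-x\|^2, \tag{3}$$
where $\tau_k>0$ is the proximity parameter. We denote the step and the *predicted decrease* by
$$d_k=y^{k+1}-x,\qquad \delta_k=f(x)-\phi_k(y^{k+1};x).$$
The optimality condition for (3) provides $G_k^*\in\mathcal G_k$ which attains the maximum $\phi_k(y^{k+1};x)$ and satisfies $F'(x)^\star G_k^*=-\tau_kd_k$. Its plane, the *aggregate plane*, is therefore
$$a_k^*(y)=f(x)-\delta_k-\tau_kd_k^\top(y-y^{k+1}). \tag{4}$$
From $a_k^*(x)\le\phi(x;x)=f(x)$ and the bound on the gradients of planes we get
$$\tau_k\|d_k\|^2\le\delta_k,\qquad \tau_k\|d_k\|\le\|F'(x)\|. \tag{5}$$

If $\delta_k=0$, then $d_k=0$ and $\phi(\cdot;x)\ge a_k^*\equiv f(x)$, so $x$ is critical by (2). At a noncritical center we may thus form the quotients
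$$\rho_k=\frac{f(x)-f(y^{k+1})}{\delta_k},\qquad \widetilde\rho_k=\frac{f(x)-\phi(y^{k+1};x)}{\delta_k}.$$

> **Spectral bundle algorithm** [1, section 6].
>
> Fix $0<\gamma<\widetilde\gamma<\Gamma<1$, a point $x^1$, and $\tau_1^\sharp>0$. Put $j=1$.
>
> 1. **Outer loop.** If $x^j$ is critical, stop. Otherwise start an inner loop with center $x=x^j$, counter $k=1$, parameter $\tau_1=\tau_j^\sharp$, and an initial set $\mathcal G_1$.
> 2. **Trial point.** Solve (3).
> 3. **Serious step.** If $\rho_k\ge\gamma$, put $x^{j+1}=y^{k+1}$. Store $\tau_{j+1}^\sharp=\tau_k/2$ if $\rho_k>\Gamma$, and $\tau_{j+1}^\sharp=\tau_k$ otherwise. Increase $j$ and return to step 1.
> 4. **Null step.** If $\rho_k<\gamma$, put $\tau_{k+1}=2\tau_k$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Choose $\mathcal G_{k+1}$ containing $G_k^*$ and a matrix $ee^\top$, where $e$ is a unit eigenvector for the largest eigenvalue of $F(x)+F'(x)d_k$. Increase $k$ and return to step 2.

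The plane of $ee^\top$ is the *cutting plane*. It takes the value $\phi(y^{k+1};x)$ at $y^{k+1}$.

*Remark.* The two requirements on $\mathcal G_{k+1}$ are rules $(G_2)$ and $(G_3)$ of [1]. That paper also asks that $\mathcal G_1\subset\partial\lambda_1(F(x))$, and its rule $(G_1)$ keeps $\phi_k$ exact at $x$. We need neither condition, so all choices of the $\mathcal G_k$ admitted there are covered. Convexity of $\mathcal G_k$ is no restriction, since passing to the closed convex hull does not change $\phi_k$.

## 4. Two preparatory lemmas

Serious steps decrease $f$, so every center lies in the level set $K=\{x: f(x)\le f(x^1)\}$.

**Lemma 1.** *Let $F$ be of class $C^2$ and let $K$ be compact. Then there is a constant $T$ such that $\tau_k\le T$ at every step of every inner loop.*

*Proof.* Put $M=\max_K\|F'\|$. By (1) and Taylor's formula there is $L>0$ such that $f(y)-\phi(y;x)\le L\|y-x\|^2$ whenever $x\in K$ and $\|y-x\|\le1$. Suppose a value $\tau_k\ge M$ is doubled. Then $\|d_k\|\le1$ by (5), and using (5) again,
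$$\widetilde\gamma-\gamma<\widetilde\rho_k-\rho_k=\frac{f(y^{k+1})-\phi(y^{k+1};x)}{\delta_k}\le\frac{L\|d_k\|^2}{\delta_k}\le\frac L{\tau_k}. \tag{6}$$
Hence only values below $\max\{M,L/(\widetilde\gamma-\gamma)\}$ are ever doubled. The parameter increases in no other way, so $T=\max\{\tau_1^\sharp,\,2M,\,2L/(\widetilde\gamma-\gamma)\}$ will do. ∎

The next lemma serves both loops.

**Lemma 2.** *Consider a sequence of tangent programs whose centers converge to $\bar x$, whose proximity parameters are at most $T$, and whose predicted decreases tend to $0$. Then $\bar x$ is critical.*

*Proof.* Fix $y\in\mathbb R^n$. In each of these programs, minimality of the trial point and $\phi_k\le\phi$ give
$$f(x)-\delta_k\le\phi_k(y^{k+1};x)+\frac{\tau_k}2\|d_k\|^2\le\phi(y;x)+\frac T2\|y-x\|^2 .$$
In the limit, $f(\bar x)\le\phi(y;\bar x)+\frac T2\|y-\bar x\|^2$. Now apply (2). ∎

## 5. Analysis of the inner loop

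After a null step, the new model lies above the aggregate plane and the cutting plane. We evaluate these two planes at the next trial point.

**Lemma 3.** *An inner loop in which the $\tau_k$ stay bounded is finite.*

*Proof.* Suppose the loop at $x$ never ends. There are only finitely many doublings, so for all large $k$ we have $\tau_k=\tau$ and $\widetilde\rho_k<\widetilde\gamma$. For such $k$ put $s_k=\|d_{k+1}-d_k\|$. At $y^{k+2}$, both planes are at most $\phi_{k+1}(y^{k+2};x)=f(x)-\delta_{k+1}$.

For the aggregate plane (4) this says
$$\delta_{k+1}\le\delta_k+\tau d_k^\top(d_{k+1}-d_k)=\delta_k+\frac\tau2\left(\|d_{k+1}\|^2-\|d_k\|^2-s_k^2\right). \tag{7}$$
Thus $w_k=\delta_k-\frac\tau2\|d_k\|^2$ satisfies $w_{k+1}\le w_k-\frac\tau2s_k^2$, while $0\le\delta_k\le2w_k$ by (5). It follows that $\delta_k$ is bounded and $s_k\to0$.

The cutting plane has the value $\phi(y^{k+1};x)>f(x)-\widetilde\gamma\delta_k$ at $y^{k+1}$, and its gradient has norm at most $\|F'(x)\|$. It therefore gives
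$$\delta_{k+1}\le\widetilde\gamma\,\delta_k+\|F'(x)\|\,s_k. \tag{8}$$
Hence $\limsup\delta_k\le\widetilde\gamma\limsup\delta_k<\infty$, which forces $\delta_k\to0$. By Lemma 2 the center $x$ is critical, and the loop would not have been started. ∎

## 6. Analysis of the outer loop

We can now prove [1, Theorem 6], together with finiteness of the inner loops.

**Theorem 4.** *Let $f=\lambda_1\circ F$ with $F$ of class $C^2$, and suppose $\{x: f(x)\le f(x^1)\}$ is compact. Then every inner loop is finite. Either the algorithm stops at a critical point, or it generates an infinite sequence $x^j$ all of whose accumulation points are critical.*

*Proof.* By Lemma 1 the proximity parameters are bounded, so by Lemma 3 the inner loops are finite. Suppose the algorithm does not stop, and let $\delta^{(j)}$ be the predicted decrease of the step accepted at $x^j$. Then
$$0<\gamma\,\delta^{(j)}\le f(x^j)-f(x^{j+1}).$$
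The values $f(x^j)$ decrease and are bounded below, so $\delta^{(j)}\to0$. Lemma 2 now applies along every convergent subsequence of the $x^j$. ∎

*Remark.* Several parts of the proof in [1] have disappeared. Lemma 1 replaces both the separate treatment of $\tau_k\to\infty$ in the inner loop and the auxiliary subsequence of last doublings in the outer loop. Lemma 2 needs no lower bound on the parameter, so no second limit point has to be introduced when the parameter tends to $0$. We never prove that trial points or aggregate subgradients converge, and we do not use the subdifferential chain rule.

*Remark.* One could also finish the inner loop with the convex theory of [8, 12]. That theory derives a nonlinear recursion for the gap in the optimal value of (3), in order to obtain rates. For convergence alone, the linear recursion (8) makes this unnecessary.

## 7. Weakening the hypotheses

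Second derivatives and compactness were used to bound the proximity parameter, and compactness also to bound $f$ from below. A noncritical accumulation point would provide both bounds by itself. Step (ii) below adapts a standard device of trust region theory [4, Chapter 6]. For $C^1$ data and a bounded level set, a result of this kind is known for the trust region variant [2, Theorem 1].

**Theorem 5.** *Let $F$ be of class $C^1$ and let $x^1$ be arbitrary. Then every inner loop is finite. If the sequence $x^j$ is infinite, its accumulation points, if there are any, are critical.*

*Proof.* Otherwise there is a noncritical point $\bar x$ which is either the center of an endless inner loop or an accumulation point of the $x^j$. In both cases $f(x^j)\ge f(\bar x)$ for all $j$. It suffices to bound the proximity parameters over the whole run, for then Lemma 3 and the proof of Theorem 4 give a contradiction.

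(i) By (2) there is $h$ with $\|h\|\le1$ and $\phi(\bar x+h;\bar x)<f(\bar x)$. By continuity there are $c>0$ and a closed ball $U$ about $\bar x$, of radius $r\in(0,1]$, such that $\phi(x+h;x)\le f(x)-c$ on $U$. For a center $x\in U$ we then have $a_k^*(x+h)\le f(x)-c$, so by (4)
$$c\le\left(\delta_k-\tau_k\|d_k\|^2\right)+\tau_k\|d_k\|.$$
The bracket is nonnegative by (5). Multiplying by $\min\{1,\|d_k\|\}$ gives
$$c\min\{1,\|d_k\|\}\le\delta_k. \tag{9}$$

(ii) We claim that all but finitely many tangent programs have their center in $U$. This is clear for an endless inner loop at $\bar x$. In the other case put
$$V_j=\|x^j-\bar x\|+\frac{f(x^j)-f(\bar x)}{\gamma c}.$$
If $V_j<r$, then $x^j\in U$, and (9) and the acceptance test give
$$\min\{1,\|x^{j+1}-x^j\|\}\le\frac{f(x^j)-f(x^{j+1})}{\gamma c}\le V_j<1.$$
The minimum is therefore $\|x^{j+1}-x^j\|$, and the triangle inequality yields $V_{j+1}\le V_j$. Since $V_j\to0$ along a subsequence, $V_j<r$ for all large $j$.

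(iii) By (1) and the uniform continuity of $F'$ on bounded sets, there is $\sigma\in(0,1]$ such that
$$f(y)-\phi(y;x)\le(\widetilde\gamma-\gamma)\,c\,\|y-x\|\qquad\text{for } x\in U,\ \|y-x\|\le\sigma .$$
If $x\in U$ and $\|d_k\|\le\sigma$, then (9) gives $\widetilde\rho_k-\rho_k\le\widetilde\gamma-\gamma$, and no doubling occurs. A doubling at a center in $U$ thus requires $\|d_k\|>\sigma$, and so $\tau_k<\sigma^{-1}\max_U\|F'\|$ by (5). Together with (ii), this bounds the parameters. ∎

## 8. Infinite maxima of eigenvalue functions

Let $\mathcal S\subset\mathbb R^n$ be open and let $W$ be a compact metric space. Suppose $F:\mathcal S\times W\to\mathbb S^m$ and its first two derivatives in $x$ are jointly continuous. Hermitian values may be allowed without any change. For $\Omega\subset W$ finite or equal to $W$, put
$$f_\Omega(y)=\max_{\omega\in\Omega}\lambda_1(F(y,\omega)),\qquad \phi_\Omega(y;x)=\max_{\omega\in\Omega}\lambda_1\big(F(x,\omega)+F'(x,\omega)(y-x)\big),$$
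with $f_\Omega=+\infty$ outside $\mathcal S$. The objective is $f=f_W$, with model $\phi=\phi_W$. The example of interest in [1] is the squared $H_\infty$-norm, where $W=\mathbb R\cup\{\infty\}$ and $\mathcal S$ consists of the stabilizing parameters.

At a noncritical center $x$, the method of [1, section 9] uses finite sets $\Omega_1\subset\Omega_2\subset\cdots$ with $f_{\Omega_\ell}(x)=f(x)$. Each $f_{\Omega_\ell}$ is the largest eigenvalue of a block diagonal matrix. The inner loop is run on it until a point $x_\ell$ is accepted, with predicted decrease $\delta^{[\ell]}$. This point becomes the next serious iterate if
$$f(x)-f(x_\ell)\ge\gamma^\sharp\delta^{[\ell]}, \tag{10}$$
where $0<\gamma^\sharp<\gamma$ is fixed. Otherwise $\ell$ is increased. The handling of the proximity parameter at this stage is left open in [1]. We pass its last value unchanged from $\ell$ to $\ell+1$, and apply the storage rule of step 3 only when (10) holds.

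**Theorem 6.** *In this setting, let $x^1\in\mathcal S$ and suppose $K=\{x\in\mathcal S: f(x)\le f(x^1)\}$ is compact. Suppose that at each center $f_{\Omega_\ell}\to f$ uniformly on bounded subsets of $\mathcal S$. Then the loops in $k$ and $\ell$ are finite, and the method either stops at a critical point or generates serious iterates all of whose accumulation points are critical.*

*Proof.* Choose $r>0$ such that the closed $r$-neighborhood of $K$ lies in $\mathcal S$, and let $M$ bound $\|F'\|$ on $K\times W$. For $x\in K$ each $\phi_\Omega(\cdot;x)$ is $M$-Lipschitz, so the gradients of all planes have norm at most $M$. Applying (1) for each $\omega$ gives a constant $L$, independent of $\Omega$, such that
$$|f_\Omega(y)-\phi_\Omega(y;x)|\le L\|y-x\|^2\qquad\text{for }x\in K,\ \|y-x\|\le r.$$
The proof of Lemma 1, with the threshold $M/r$ in place of $M$, therefore bounds the proximity parameters. The case $\Omega=W$ gives (2) on $K$. Since $\phi_k\le\phi_\Omega\le\phi$, Lemma 2 remains valid for $f$, and the proof of Lemma 3 shows that the loops in $k$ are finite.

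Suppose (10) fails for every $\ell$ at some center $x$. The points $x_\ell$ lie in $\mathcal S$. They are bounded, because $\|d_k\|\le M/\tau_k$ and the parameter does not decrease at a fixed center. Comparing the two acceptance tests gives
$$(\gamma-\gamma^\sharp)\,\delta^{[\ell]}<f(x_\ell)-f_{\Omega_\ell}(x_\ell)\to0 .$$
By Lemma 2 the center $x$ is critical, a contradiction. The proof of Theorem 4, with $\gamma^\sharp$ in place of $\gamma$, completes the argument. ∎

*Remark.* Theorem 6 is the counterpart of [1, Theorem 10]. There, compactness of $K$ is inferred from its boundedness and a barrier property of the $H_\infty$-norm. Here it is a hypothesis.
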